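# On the Domain of Attraction of Voltage Equilibria in RC Networks with Constant Power Devices: PSPACE-Hardness and an Approximation Scheme

Claude

*Autonomous unpublished manuscript*

**Abstract.** A power network with a stable high-voltage equilibrium may still collapse after a voltage sag. We study the largest recoverable sag for the monotone differential equation of Matveev, Machado, Ortega, Schiffer and Pyrkin, which describes DC networks with resistive lines, capacitors and ZIP devices. For data written in binary and every fixed small $\varepsilon>0$, it is PSPACE-hard to distinguish networks that recover from all sags of relative depth at most $1-\varepsilon$ from networks that collapse after a uniform sag of depth $\varepsilon$. This holds even if the equilibrium is given and is the only stable one. The hard networks have parameters of exponentially different magnitudes, and they combine constant power loads, constant power sources and net constant current loads. If any one of these three is absent, we compute the largest recoverable sag along any prescribed direction, to relative accuracy $\varepsilon$, in time polynomial in the input length and $1/\varepsilon$.

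## I. Introduction

An operating point of a power system is useful only if the system returns to it after disturbances. Constant power loads put this at risk, because they draw more current as their voltage falls. Once a stable equilibrium has been found, the main question is therefore the size of its domain of attraction.

Matveev *et al.* [1] associated one monotone ordinary differential equation (ODE) with several AC and DC power system models. They proved that, generically, if equilibria exist, then one of them dominates the others, is stable, and attracts all states above it. This estimate covers overvoltages, but says nothing about sags. For grids without constant current loads, the static theory was later completed in [2].

Inner estimates of the domain of attraction have been derived for DC networks from energy and Lyapunov functions [3]–[5], and for tap changer dynamics from monotonicity [6]. Convergent outer approximations exist for polynomial systems [7]. To our knowledge, none of these methods is guaranteed to reach a prescribed accuracy in polynomial time.

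On the negative side, attraction problems for general polynomial vector fields are NP-hard [8], and symmetric Hopfield networks with weights of both signs simulate polynomial-space computations [9]. These results do not cover monotone systems, whose asymptotic behavior is severely restricted [10].

We prove the following for the ODE of [1], with rational data written in binary.

**C1.** The largest recoverable uniform sag, a number in $(0,1]$, is PSPACE-hard to approximate within any fixed additive error below $1/2$. This holds although the ODE is a monotone gradient system with only one stable equilibrium.

**C2.** Suppose that there are no constant power loads, or no constant power sources, or no net constant current loads. Given the stable equilibrium, the largest recoverable sag in any direction then admits a fully polynomial-time approximation scheme.

**C3.** Predicting collapse from a given state is PSPACE-complete, under the promise that the outcome is robust to a specified small change in the current injections.

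Section II states the results, and Section III interprets them for power systems. Section IV concludes. The proofs are collected in the appendices.

**Notation.** Vector inequalities are component-wise, $\mathbf 1$ is the vector of ones, $\|\cdot\|$ is the maximum norm, and $\langle a\rangle=\max\{a,0\}$. The column with entries $p_i$ is $\operatorname{stack}(p_i)$, and $\nabla f$ is the Jacobian of $f$. The symbol poly stands for a polynomial that may change from line to line.

## II. Analysis of the Voltage Dynamics

Consider

$$C\dot x=f(x):=-Ax-\operatorname{stack}\Big(\frac{b_i}{x_i}\Big)+w,\qquad x\in\mathbb R^n,\ x>0,\tag{1}$$

where $C=\operatorname{diag}(c_i)$ with $c_i>0$. The equation of [1] is the case $C=I$. Bus $i$ carries a *constant power load* if $b_i>0$, a *constant power source* if $b_i<0$, and a *net constant current load* if $w_i<0$.

**Assumption 1.** $A=A^\top$ is positive definite, $A_{ij}\le0$ for $i\ne j$, and no $b_i$ vanishes.

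An *instance* consists of rational data $(C,A,b,w)$ satisfying Assumption 1 and a rational equilibrium $\bar x>0$ at which $\nabla f(\bar x)$ is negative definite. A state *recovers* if the solution starting there converges to $\bar x$. A solution *collapses* if $\min_i x_i(t)\to0$ in finite time.

We use two standard facts.

**F1.** Let $g$ be a $C^1$ field on an open box that is *cooperative*, meaning that $\partial g_i/\partial x_j\ge0$ for $i\ne j$. A subsolution ($\dot x\le g(x)$) that starts below a supersolution ($\dot x\ge g(x)$) stays below it [10, Ch. 3]. This applies to (1).

**F2.** Solutions of (1) are bounded above, since $\lambda A^{-1}\mathbf 1$ is a supersolution for large $\lambda$. Hence each solution is forward complete or collapses. Moreover, $f=-\nabla E$ for
$$E(x)=\tfrac12x^\top Ax-w^\top x+\sum_i b_i\ln x_i.$$
So the limit points of a solution that stays away from zero are equilibria.

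**Definition 1.** For a rational $d\in[0,1]^n$ with $\|d\|=1$, the *critical sag* is

$$\sigma^*(d):=\sup\big\{\sigma\in[0,1):\ \operatorname{stack}\big((1-\sigma d_i)\bar x_i\big)\text{ recovers}\big\}.\tag{2}$$

By F1, all smaller sags recover. Thus $\sigma^*$ describes the whole part of the domain of attraction that lies below $\bar x$.

### A. The scalar case

Let $n=1$. If $b<0$, then $\sigma^*=1$. If $b>0$, the domain of attraction ends at the second equilibrium, and $\sigma^*=1-b/(A\bar x^2)$. In both cases the equilibria alone decide the outcome.

In a network, some voltages can rise while others fall, and their relative timing matters. The first result shows how much it can matter.

### B. Main results

**Proposition 1.** *Fix a rational $\varepsilon\in(0,1/4]$. From a closed quantified Boolean formula $\Phi$ one can construct, in polynomial time, an instance with the following properties.*

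**I)** *It represents a network of resistors, capacitors, constant current and constant power devices, fed by one unit voltage source. Moreover, $\|\bar x-\mathbf 1\|\le\varepsilon$.*

**II)** *Every equilibrium other than $\bar x$ is unstable and is dominated by $\bar x$.*

**III)** *If $\Phi$ is true, every state $x(0)\ge\varepsilon\bar x$ recovers.*

**IV)** *If $\Phi$ is false, every solution with $x(0)\le(1-\varepsilon)\bar x$ collapses.*

Deciding the truth of $\Phi$ is PSPACE-complete [11]. It is therefore PSPACE-hard to distinguish $\sigma^*(\mathbf 1)\le\varepsilon$ from $\sigma^*(\mathbf 1)\ge1-\varepsilon$. The proof occupies Appendices A–C.

**Proposition 2.** *Consider instances with $b<0$, or $b>0$, or $w\ge0$. Given such an instance, a direction $d$ and a rational $\varepsilon\in(0,1)$, one can compute $\sigma$ with*
$$(1-\varepsilon)\sigma^*(d)\le\sigma\le\sigma^*(d)$$
*in a number of bit operations polynomial in the input length and $1/\varepsilon$.*

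In particular, the cost is only polylogarithmic in the ratio of the time constants. The proof is in Appendix D.

**Proposition 3.** *Let an instance, a rational state $x_0>0$ and a rational $\eta>0$ be given. Suppose that the solution from $x_0$ either is forward complete when $w$ is replaced by $w-\eta\mathbf 1$, or collapses when $w$ is replaced by $w+\eta\mathbf 1$. Deciding which case holds is PSPACE-complete.*

The proof is in Appendix E.

### C. A procedure to certify recovery

Proposition 2 rests on the following test. Put $p=1$ if $b>0$, and $p=2$ in the remaining cases with $w\ge0$. In the coordinates

$$u_i=1-(x_i/\bar x_i)^p,\tag{3}$$

write (1) as $\dot u=g(u)$. To test a state $u_0\ge0$ with tolerance $\vartheta\in(0,1]$, let $x(t,\lambda)$ be the solution with $u(0)=\lambda u_0$. Expand it as $\sum_k\lambda^kx^{(k)}(t)$, and set

$$X(t)=\sum_{k=0}^K(1+\vartheta)^kx^{(k)}(t),\qquad U_i=1-(X_i/\bar x_i)^p.\tag{4}$$

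Each $x^{(k)}$ solves a forced linear time-invariant equation. The test checks that, for all $t\ge0$,

$$\tfrac\vartheta8\bar x\le X\le2\bar x,\qquad\|U(0)-(1+\vartheta)u_0\|\le\eta,\qquad\|\dot U-g(U)\|\le\eta.\tag{5}$$

With $K$ and $\eta$ chosen as in Appendix D, (5) implies that $u_0$ recovers. Conversely, (5) holds whenever $(1+3\vartheta)u_0$ recovers.

### D. Further properties

**P1.** Proposition 1 holds with $C=I$, apart from the normalization I). The constructed capacitances are squares of rationals, and the substitution $\tilde x=C^{1/2}x$ preserves the form (1).

**P2.** Unless P = PSPACE, no sound polynomial-time method can always enlarge the estimate $\{x\ge\bar x\}$ of [1] to $\{x\ge(1-\varepsilon)\bar x\}$, even on networks where all of $\{x\ge\varepsilon\bar x\}$ recovers. Unless NP = PSPACE, the same holds for any class of Lyapunov or other certificates of polynomial size that can be checked in polynomial time.

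**P3.** The hardness is a worst-case statement. The constructed parameters have polynomially many digits but exponentially different magnitudes. Also, some voltages come close to zero during a recovering transient.

## III. Consequences for Some Canonical Power Systems

We take the DC models of [1] with inductances and converter lags neglected, so that (1) is their physical dynamics.

### A. Multi-terminal HVDC networks

Here $w_i$ is a sum of source voltages multiplied by line conductances, so $w\ge0$. Proposition 2 applies to every topology and to power setpoints of either sign.

### B. DC microgrids with ZIP loads

Let $\mathcal L$ be the conductance Laplacian, and let the diagonal matrix $G_s\ge0$ connect the buses to sources of voltages $V_s$. With impedance, current and power demands $\mathcal Y$, $k$ and $P$, the model is

$$C\dot V=G_s(V_s-V)-\mathcal LV-\mathcal YV-k-\operatorname{stack}(P_i/V_i).\tag{6}$$

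Proposition 2 applies if $k\le G_sV_s$, or if all $P_i$ have one sign. Without such restrictions, the class (6) contains the networks of Proposition 1.

## IV. Conclusions

For the dynamics (1), the difficulty of estimating the domain of attraction depends on which devices are present. With any two of constant power loads, constant power sources and net constant current loads, the critical sag has a fully polynomial-time approximation scheme. With all three, no nontrivial fixed additive accuracy is attainable in polynomial time unless P = PSPACE. We have not treated models with inductances.

## Appendix A. A Cascade That Evaluates a Formula

In Appendices A–C, a parameter is *large* or *small* if it passes a threshold $2^{\pm\mathrm{poly}(|\Phi|)}$ determined by the quantities fixed before it. Such parameters can be written down in polynomial time. Constants in $O(\cdot)$ are absolute in Lemmas 1 and 2. Elsewhere they are at most $2^{\mathrm{poly}}$ and independent of the parameters not yet fixed.

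Let $y_0(t)$ be the unit step at $t=0$. A *cascade* is a system

$$\tau_i\dot y_i=-y_i-\kappa_iy_i^3+\sum_{j=0}^{i-1}k_{ij}y_j+h_i,\qquad i=1,\dots,M,\tag{7}$$

with rational coefficients, $\tau_i,\kappa_i\ge0$, and $k_{i0}=0$ whenever $\tau_i=0$. The gains $k_{ij}$ may have either sign. The *response* is the unique solution that is constant for $t\le0$. By induction on $i$, its components $y_1,\dots,y_M$ are bounded and Lipschitz, with constants $2^{\mathrm{poly}}$.

**Lemma 1.** *One can construct in polynomial time a cascade with $\tau_M=1/2$ and $\kappa_M=0$ whose response satisfies $y_M\ge3/2$ on $(-\infty,\pi]$ if $\Phi$ is true, and $y_M\le-3/2$ on $[2,\pi]$ if $\Phi$ is false.*

*Proof:* Encode true and false by $\pm1$. Let $\Phi$ be in prenex form with $m$ variables, and let $V_m$ be its quantifier-free part. Put $q_k=1$ if the $k$th quantifier is existential, and $q_k=-1$ otherwise. Define
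$$V_{k-1}(\cdot)=\operatorname{sign}\big(V_k(\cdot,1)+V_k(\cdot,-1)+q_k\big).$$
Then $V_0$ is the value of $\Phi$.

Take $\nu$ small and $\Omega=9^\ell$ large, and set
$$\zeta_k(t)=\operatorname{sign}\sin(\Omega^kt),\qquad W_k(t)=V_k(\zeta_1(t),\dots,\zeta_k(t)).$$
We approximate $W_m,\dots,W_0$ in turn, in the norm $\|\cdot\|_1$ of $L^1[0,\pi]$.

*Comparator.* The algebraic unit $y+y^3=2u$ defines an odd increasing map $\psi$. For $u>0$, we have $\psi(u)\ge1.6u$ if $\psi(u)\le1/2$. Otherwise $|1-\psi(u)|\le\frac8{11}|1-u|$. So a chain $\Sigma$ of $O(\log(1/\nu))$ such units satisfies $|\Sigma(u)-\operatorname{sign}u|\le\nu$ for $\nu\le|u|\le1/\nu$. Separating the cases $|u-a|\le1/2$ and $|u-a|>1/2$ gives

$$|\Sigma(u)|\le2,\qquad|\Sigma(u)-\operatorname{sign}a|\le\nu+4|u-a|\tag{8}$$

for $|u|\le5$ and every odd integer $a$.

*Oscillator.* Use the units
$$3^K\dot s_0=-s_0+y_0,\qquad\tilde s_j+\kappa\tilde s_j^3=s_j,\qquad s_{j+1}=3\tilde s_j-\tfrac4\kappa(s_j-\tilde s_j).$$
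Then $s_{j+1}=3\tilde s_j-4\tilde s_j^3$. This triple-angle polynomial maps $[-1,1]$ into itself with Lipschitz constant 9, and $|\tilde s_j-s_j|\le\kappa$. Hence
$$|s_j-\sin(3^j\arcsin s_0)|\le9^{j+1}\kappa.$$
On $[0,\pi]$ we have $\arcsin s_0=3^{-K}t+O(9^{-K})$. Take $3^K$ large and then $\kappa$ small. Then $s_{K+2\ell k}$ is within $\nu$ of $\sin(\Omega^kt)$ for all $k\le m$, and consequently $\|\Sigma(s_{K+2\ell k})-\zeta_k\|_1=O(\nu)$.

*Boolean gates.* Realize negation by a sign change, and OR and AND by $\Sigma(a+a'\pm1)$. By (8), each gate multiplies the largest input error by at most 8 and adds $\pi\nu$. This yields a signal $g_m$ that approximates $W_m$.

*Quantifiers.* Given $g_k$ with $|g_k|\le2$, put
$$\tau\dot a=-a+g_k,\qquad\tau=\Omega^{1/2-k},\qquad g_{k-1}=\Sigma(2a+q_k).$$
Replacing $g_k$ by $W_k$ for $t\ge0$ changes $a$ by at most $\|g_k-W_k\|_1$ in $L^1$.

Split $[0,\pi]$ into $\Omega^{k-1}$ equal intervals. On each of them $\zeta_1,\dots,\zeta_{k-1}$ are constant. So $W_k=\bar W+\beta\zeta_k$ with constants $|\bar W|,|\beta|\le1$, and $2\bar W+q_k$ is an odd integer of sign $W_{k-1}$.

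On the interval starting at $t'$, the primitive of $\zeta_k$ is bounded by $\pi\Omega^{-k}$. Integration by parts shows that the filter driven by $W_k$ differs there from $\bar W$ by at most
$$3e^{-(t-t')/\tau}+2\pi\Omega^{-1/2}.$$
Integrating over all intervals and applying (8) gives
$$\|g_{k-1}-W_{k-1}\|_1\le8\|g_k-W_k\|_1+O(\nu+\Omega^{-1/2}).$$
The final error is at most $8^{O(|\Phi|)}(\nu+\Omega^{-1/2})$. We can therefore ensure $\|g_0-V_0\|_1\le0.01$.

*Output.* Let $\frac12\dot y_M=-y_M+2g_0+8(1-y_0)$. For $t\le0$, $y_M\in[4,12]$. On $[0,\pi]$, $y_M$ is within $0.04$ of $2V_0+(y_M(0)-2V_0)e^{-2t}$. Since $14e^{-4}<0.3$, both claims follow. ∎

## Appendix B. A Cooperative Triangular System

The first lemma provides a delayed step whose timing is almost independent of the initial state. Put $P_\omega(\rho)=(1-\rho)(\rho^2+\omega^2)$.

**Lemma 2.** *Let $T\ge1$ and $0<\omega\le1/4$. Suppose that $\rho(0)\le-1/2$ and*
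$$T\omega\dot\rho=P_\omega(\rho)+e(t),\qquad|e(t)|\le\omega^3.$$
*As long as this equation holds, $\rho$ increases through the levels $-\sqrt\omega$, $\sqrt\omega$ and $1-\sqrt\omega$ at times within $O(T\sqrt\omega)$ of $0$, $\pi T$ and $\pi T$, respectively. Afterwards $|\rho-1|\le\sqrt\omega$.*

*Proof:* For $\rho\le1-\sqrt\omega$ we have $P_\omega\ge\omega^{5/2}$, so $|e|\le\sqrt\omega P_\omega$. Passage times therefore equal $T\omega\int d\rho/P_\omega$, up to a factor $1+O(\sqrt\omega)$.

Over $(-\infty,-\sqrt\omega]$ and $[\sqrt\omega,1-\sqrt\omega]$, this is $O(T\sqrt\omega)$. Over $[-\sqrt\omega,\sqrt\omega]$ it is
$$2T\arctan(\omega^{-1/2})\,(1+O(\sqrt\omega))=\pi T+O(T\sqrt\omega).$$
At $1\pm\sqrt\omega$ the field points toward 1. ∎

Put $\alpha=\varepsilon/4$ and $\Lambda=1/\alpha\ge16$.

**Lemma 3.** *One can construct in polynomial time a field*
$$F_i(\xi)=\varphi_i(\xi_i)+\sum_{j<i}\mu_{ij}\xi_j,\qquad i=1,\dots,N,$$
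*with $\mu_{ij}\ge0$ and polynomials $\varphi_i$ of degree at most three, a box $B\subset[1-\alpha,1+\alpha]^N$, and a number $\gamma\in(0,\alpha]$, such that:*

*(i) $F(\lambda\mathbf 1)\le-\gamma(\lambda-1)\mathbf 1$ for $\lambda\ge\Lambda$.*

*(ii) $F$ has a zero in the interior of $B$, and $\varphi_i'\le-\gamma$ on $B$. Every $\xi\in[0,\Lambda]^N$ with $\|F(\xi)\|\le\gamma$ lies in $B$.*

*(iii) If $\Phi$ is true, the solution of $\dot\xi=F(\xi)-\gamma\mathbf 1$ from $\alpha\mathbf 1$ stays in $[\gamma,\Lambda]^N$ forever.*

*(iv) If $\Phi$ is false, the solution of $\dot\xi=F(\xi)+\gamma\mathbf 1$ from $(1-\alpha)\mathbf 1$ stays in $(0,\Lambda]^N$ until a finite time at which $\xi_N=0$.*

*Proof:* We fix the parameters in this order: $\tau$ small, $T$ large, and then $\delta,\omega,\omega_1,\gamma$ small.

*Construction.* The first three coordinates are timers. Put
$$\rho_j=1+\tfrac2\alpha(\xi_j-1)\quad(j=1,2),\qquad\rho_3=2-\tfrac3\alpha\xi_3,\qquad\rho^*=2-\tfrac3\alpha,$$
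and let

$$\begin{aligned}(T+1)\omega_1\dot\rho_1&=P_{\omega_1}(\rho_1),\\ T\omega\dot\rho_2&=P_\omega(\rho_2),\\ T\omega\dot\rho_3&=P_\omega(\rho_3)-P_\omega(\rho^*)\rho_1.\end{aligned}\tag{9}$$

Near $t_0=\pi T$, the voltage $\xi_2$ will rise while $\xi_3$ falls. Near $t_1=t_0+\pi$, the voltage $\xi_1$ will rise and lift $\xi_3$.

We remove the negative gains from (7) by the standard doubling of variables; see, e.g., [12]. Put $y_0^+=\rho_2$, $y_0^-=-\rho_3$, $R_0=3/\alpha$, and
$$R_i=\Big\lceil2\alpha^{-2}\Big(1+|h_i|+\sum_{j<i}|k_{ij}|R_j\Big)\Big\rceil.$$
The next $2M$ coordinates are $\xi_i^\pm=1+y_i^\pm/R_i$, where

$$\begin{aligned}\tau_i'\dot y_i^\pm&=-y_i^\pm-\kappa_i(y_i^\pm)^3+I_i^\pm,\\ I_i^\pm&=\sum_{j<i}\big(\langle k_{ij}\rangle y_j^\pm+\langle-k_{ij}\rangle y_j^\mp\big)\pm h_i.\end{aligned}\tag{10}$$

Here $\tau_i'=\tau_i$ if $\tau_i>0$, and $\tau_i'=\tau$ otherwise.

The last coordinate $v=\xi_N$ obeys

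$$\tau\dot v=-\frac{v+v^3}2+I_v,\qquad I_v=\frac{1-\rho_3}{1-\rho^*}+\varsigma y_M^+,\qquad\varsigma=\frac{\alpha}{10R_M}.\tag{11}$$

In the coordinates $\xi$, all couplings are nonnegative. If the earlier coordinates lie in $[0,\lambda]$ with $\lambda\ge\Lambda$, then $|y_j^\pm|\le\lambda R_j$, so

$$|I_i^\pm|\le\lambda\alpha^2R_i/2.\tag{12}$$

*Claim (i).* Evaluate the field at $\lambda\mathbf 1$. For the first two timers, use $P_\omega(\rho)\le1-\rho$ for $\rho\ge1$. For the third, $\rho_3\le\lambda\rho^*$ gives $P_\omega(\rho_3)\ge\lambda^3P_\omega(\rho^*)/2$, whereas $\rho_1\le2\lambda^2$. For (10), compare $y_i^\pm=(\lambda-1)R_i$ with (12). For (11), use $I_v\le2\lambda$.

*Claim (ii).* Define $B$ by $|\xi_i-1|\le\alpha/20$ for the timers and $|\xi_i-1|\le\alpha$ for the other coordinates. The derivative bound follows from $P_\omega'=2\rho-3\rho^2-\omega^2$.

Suppose $\|F(\xi)\|\le\gamma$. Then $\rho_1,\rho_2=1+O(\gamma)$. Since $P_\omega\le2$ on $[0,\infty)$ and $P_\omega'\le-\omega^2$ on $(-\infty,0]$, it follows that $\rho_3=\rho^*+O(\gamma)$. Next, (12) gives $|\xi_i^\pm-1|\le\alpha/2+O(\gamma)$. Finally $|I_v-1|\le\alpha/4$, so $|v-1|\le\alpha/2+O(\gamma)$. Solving the equations $F_i=0$ in order produces a zero that satisfies the same bounds.

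*Claims (iii) and (iv).* Consider either solution. By (i) and F1, it stays below $\Lambda\mathbf 1$. Initially $\rho_1,\rho_2,\rho_3\le-1$, so Lemma 2 applies to $\rho_1$ and $\rho_2$.

The timer $\rho_1$ reaches $-\sqrt{\omega_1}$ in time $O(T\sqrt{\omega_1})$. During this time the speed of $\rho_3$ is bounded independently of $\omega_1$, so $\rho_3$ stays below $-1/2$. From then until $t_1-O(T\sqrt{\omega_1})$, we have $|P_\omega(\rho^*)\rho_1|\le\omega^3/2$. Thus Lemma 2 also applies to $\rho_3$ on this interval.

Afterwards, $\rho_1\ge-\sqrt{\omega_1}$ keeps $\rho_3\le1+\sqrt\omega$. Once $\rho_1\ge1/2$, we have $T\omega\dot\rho_3\le-1$ whenever $\rho_3\ge0$. With $\mathcal W=[t_0-\delta,t_1+\delta]$, we conclude that

$$\begin{gathered}\rho_3\le1+\delta\ \text{ always},\qquad\rho_3\le\delta\ \text{ outside }\mathcal W,\\ \rho_3\ge1-\delta\ \text{ on }[t_0+2,t_0+3],\\ \int_0^{t_1-\delta}|\rho_j(t)-y_0(t-t_0)|\,dt\le\delta\qquad(j=2,3).\end{gathered}\tag{13}$$

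In particular, the timer voltages stay above $\alpha/4$. By (12), each $\xi_i^\pm$ stays in $[\alpha,1+\alpha]$.

Now compare (10) with the response of (7). The errors $\Delta_i^\pm=y_i^\pm\mp y_i(\cdot-t_0)$ satisfy
$$\tau_i'\dot\Delta_i^\pm=-a_i^\pm(t)\Delta_i^\pm+\sum_{j<i}\big(\langle k_{ij}\rangle\Delta_j^\pm+\langle-k_{ij}\rangle\Delta_j^\mp\big)+O(\tau+\gamma),$$
with $a_i^\pm\ge1$. The term $O(\tau)$ comes from the Lipschitz bound for the algebraic units.

Let $E_i$ be the supremum of $|\Delta_i^\pm|$ over both signs and over $[iT/M,\,t_1-\delta]$. Integrate from time $(i-1)T/M$, and recall that only units with $\tau_i>0$ receive the step. By (13),
$$E_i\le\sum_{1\le j<i}|k_{ij}|E_j+O\big(e^{-T/(M\tau_i')}+\tau+\delta+\gamma\big).$$
The constant depends only on the cascade and on $\alpha$, so our choice of parameters gives $E_M\le1/4$.

Suppose $\Phi$ is true. Lemma 1 and the bound $|\dot y_M^+|\le4R_M$ give $y_M^+\ge1$ on $\mathcal W$. Hence $I_v\ge\varsigma-\delta\ge\varsigma/2$ there. Outside $\mathcal W$,
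$$I_v\ge(1-\delta)\alpha/3-\alpha/10\ge\varsigma.$$
Thus $v$ never falls below $\varsigma/4$, which proves (iii).

Suppose $\Phi$ is false. On $[t_0+2,t_0+3]$ we have $y_M^+\le-1$, and so $I_v\le\delta-\varsigma\le-\varsigma/2$. On this interval $\dot v\le-\varsigma/(4\tau)<-\Lambda$ as long as $v\ge0$. This proves (iv). ∎

## Appendix C. Proof of Proposition 1

### Symmetric coupling and rational nonlinearities

Put $q_i(\lambda)=F_i(\lambda\mathbf 1)+\gamma(\lambda-1)$. Then $q_i\le0$ on $[\Lambda,\infty)$, and
$$F_i(\xi)=q_i(\xi_i)+\gamma(1-\xi_i)+\sum_{j<i}\mu_{ij}(\xi_j-\xi_i).$$
Take distinct, equally spaced $a_1,\dots,a_{3r}\in[\alpha/2,\alpha]$, and define
$$\Theta(\lambda)=\prod_{j=0}^2\Big(1-\prod_{k=jr+1}^{jr+r}\frac{\lambda}{\lambda+a_k}\Big).$$
This function is positive on $[0,\infty)$ and decays like $\lambda^{-3}$. Its poles are simple, so
$$(q_i\Theta)(\lambda)=\text{const}-\sum_k\frac{\beta_{ik}}{\lambda+a_k}$$
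with rational $\beta_{ik}$. On $[0,\Lambda]$, each ratio $\lambda/(\lambda+a_k)$ is at most $(1+\alpha^2/2)^{-1}$. Hence $\Theta\to1$ in $C^1[0,\Lambda]$, exponentially in $r$.

For a small square $\theta$, put $\hat\mu_{ij}=\mu_{ij}$ if $j<i$, and $\hat\mu_{ij}=\theta^{j-i}\mu_{ji}$ if $j>i$. The numbers $\theta^i\hat\mu_{ij}$ are symmetric in $i,j$. Define
$$\ell_i(\xi)=-\gamma\xi_i+\sum_{j\ne i}\hat\mu_{ij}(\xi_j-\xi_i),\qquad F_i^0(\xi)=\gamma+\ell_i(\xi)+(q_i\Theta)(\xi_i).$$
By successive bisections, compute a rational $\bar\xi\in B$ close to the zero of $F$, and put $\hat F=F^0-F^0(\bar\xi)$.

The positive vector with entries $s_i=(2+\sum_{j<i}\mu_{ij}s_j)/\gamma$ satisfies $\nabla F\,s\le-2\cdot\mathbf 1$ on $B$. With polynomial $r$, small $\theta$ and polynomially many bisection steps, we obtain

$$\|F^0(\bar\xi)\|\le\tfrac\gamma4,\qquad\|\hat F-F\|\le\tfrac\gamma4\ \text{ on }[0,\Lambda]^N,\qquad\nabla\hat F\,s\le-\mathbf 1\ \text{ on }B.\tag{14}$$

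### The network

Use *main buses* with voltages $\xi_i$. For each $\beta_{ik}\ne0$, attach to bus $i$ a *satellite bus* with voltage $z_{ik}$. Put $\bar z_{ik}=\bar\xi_i+a_k$ and $J_{ik}(z)=\beta_{ik}(1/z-1/\bar z_{ik})$. The equations are

$$\dot\xi_i=\ell_i(\xi-\bar\xi)+\sum_kG(z_{ik}-\xi_i-a_k)-b_0\Big(\frac1{\xi_i}-\frac1{\bar\xi_i}\Big),\tag{15}$$

$$\chi\dot z_{ik}=-G(z_{ik}-\xi_i-a_k)-J_{ik}(z_{ik}).\tag{16}$$

Set $\varrho=\gamma/(12r)$. Choose $G$ large, and then $b_0>0$ and the square $\chi>0$ small. By construction,

$$\hat F_i(\xi)=\ell_i(\xi-\bar\xi)-\sum_kJ_{ik}(\xi_i+a_k).\tag{17}$$

**Claim I).** Multiplied by $\theta^i$, equations (15) and (16) take the form (1). The line conductances are $\theta^i\hat\mu_{ij}$ and $\theta^iG$, and main bus $i$ is joined to the source by the conductance $\theta^i\gamma$. Thus $A$ is a grounded Laplacian, and it is positive definite. The constant powers are $\theta^ib_0$ and $\theta^i\beta_{ik}$, and the remaining terms are constant currents. The point $\bar x=(\bar\xi,\bar z)$ is an equilibrium with entries in $[1-\alpha,1+2\alpha]$.

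**Claim II).** Consider the convex set
$$\mathcal U=\{(\xi,z):\ \xi\in B,\ |z_{ik}-\xi_i-a_k|\le G^{-1/2}\}.$$
At a point of $\mathcal U$, extend $s$ by the positive entries
$$s_{ik}=s_i+\big(\varrho-J_{ik}'(\xi_i+a_k)s_i\big)/G.$$
Apply the Jacobian of the right-hand sides of (15) and (16) to this vector. By (14) and (17), the main entries of the result are at most $-1+\gamma/4+O(b_0)$. The satellite entries equal $-\varrho+O(G^{-1/2})$.

A symmetric matrix with nonnegative off-diagonal entries that maps a positive vector to a negative one is negative definite. So $\nabla f$ is negative definite on $\mathcal U$. Hence we have constructed an instance, and $\bar x$ is its only equilibrium in $\mathcal U$.

Call an equilibrium *regular* if $x_i^2\ge b_i/A_{ii}$ at every bus. The equilibrium $\bar x$ is regular. At a nonregular equilibrium, $\nabla f$ has a positive diagonal entry, so that equilibrium is unstable. We now show that every regular equilibrium lies in $\mathcal U$.

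At a satellite, regularity gives $\beta_{ik}/(Gz_{ik})\le\sqrt{|\beta_{ik}|/G}$, so (16) yields $z_{ik}\ge\alpha/4$. Using (16) again,
$$z_{ik}-\xi_i-a_k=O(1/G),\qquad J_{ik}(z_{ik})=J_{ik}(\xi_i+a_k)+O(1/G),$$
uniformly in $\xi>0$. At a main bus, regularity gives $b_0/\xi_i=O(\sqrt{b_0})$. Hence (15) and (17) imply $\|\hat F(\xi)\|\le\gamma/2$.

If the largest $\xi_i$ were at least $\Lambda$, then $q_i\Theta\le0$ there. This would give $F_i^0(\xi)\le-\gamma$ and $\hat F_i(\xi)\le-3\gamma/4$, a contradiction. So $\xi\in[0,\Lambda]^N$ and $\|F(\xi)\|\le\gamma$. Lemma 3(ii) gives $\xi\in B$. Thus $\bar x$ is the only regular equilibrium.

Finally, let $x'$ be any equilibrium. The solution starting at the component-wise maximum of $x'$ and $\bar x$ stays above both. By F2, its limit points are equilibria above $\bar x$. They are regular, and so equal $\bar x$. Hence $x'\le\bar x$.

**Claims III) and IV).** Take the solution $\xi(t)$ of $\dot\xi=F(\xi)\pm\gamma\mathbf 1$ from Lemma 3, with the lower sign if $\Phi$ is true. Set
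$$z_{ik}=\xi_i+a_k+\big(\pm\varrho-J_{ik}(\xi_i+a_k)\big)/G.$$
Along this curve, the right side of (16) is $\mp\varrho+O(1/G)$, and its left side is $O(\chi)$.

By (14) and (17), the right side of (15) is at most $F_i+3\gamma/4$ for the upper sign. For the lower sign it is at least $F_i-3\gamma/4$, because then $\xi_i\ge\gamma$. So the curve is a supersolution for the upper sign and a subsolution for the lower sign. In both cases the slack is at least $2^{-\mathrm{poly}}$.

If $\Phi$ is true, the subsolution starts below $3\alpha\mathbf 1\le\varepsilon\bar x$. A solution with $x(0)\ge\varepsilon\bar x$ therefore keeps its main voltages at least $\gamma$ and its satellite voltages at least $\alpha/4$. Since $G$ is large and $b_0$ is small, its limit points are regular equilibria. So it converges to $\bar x$.

If $\Phi$ is false, the supersolution starts above $(1-\alpha)\mathbf 1\ge(1-\varepsilon)\bar x$, and one of its coordinates vanishes in finite time. By F1 and F2, every solution below it collapses. ∎

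## Appendix D. Proof of Proposition 2

If $b<0$, then $E$ is strictly convex and has compact sublevel sets in the positive orthant. Every state recovers, and $\sigma^*=1$.

In the other two cases we use (3). In this appendix, poly is polynomial in the input length and $1/\vartheta$.

### Convexity and a complex inequality

For $p=1$, the field $f$ is concave. For $p=2$, the variables $y_i=x_i^2$ satisfy
$$\tfrac{c_i}2\dot y_i=-A_{ii}y_i+\sum_{j\ne i}|A_{ij}|\sqrt{y_i}\sqrt{y_j}+w_i\sqrt{y_i}-b_i,$$
whose right side is concave. So in both cases $g$ is cooperative and component-wise convex on $\{u<\mathbf 1\}$, with $g(0)=0$. Convexity of monotone voltage dynamics was exploited in [13], and squared voltages are standard in DC power flow [14].

The field $g$ extends holomorphically to $\{\operatorname{Re}u<\mathbf 1\}$, where

$$\operatorname{Re}g(u)\le g(\operatorname{Re}u).\tag{18}$$

For $p=1$, this follows from $\operatorname{Re}(1/x)\le1/\operatorname{Re}x$. For $p=2$, write $\sqrt y=a+\mathrm ic$ and $\sqrt{y'}=a'+\mathrm ic'$, where $a>|c|$ and $a'>|c'|$. The identity
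$$(aa'-cc')^2-(a^2-c^2)(a'^2-c'^2)=(ac'-a'c)^2$$
gives $\operatorname{Re}(\sqrt y\sqrt{y'})\ge\sqrt{\operatorname{Re}y\,\operatorname{Re}y'}$. Taking $y'=1$ handles the term with $w_i$.

Put $H=-\nabla g(0)$. This rational matrix has nonpositive off-diagonal entries and is diagonally similar to a positive definite matrix. Hence $H^{-1}\ge0$, and for some $\Gamma=2^{\mathrm{poly}}$,

$$\|e^{-Ht}\|\le\Gamma e^{-\operatorname{Re}t/\Gamma}\qquad(\operatorname{Re}t\ge0).\tag{19}$$

The same estimate holds for the similar matrix $\tilde H=-C^{-1}\nabla f(\bar x)$.

Choose $s=2^{-\mathrm{poly}}$ such that $z=sH^{-1}\mathbf 1$ satisfies $z\le\frac12\mathbf 1$ and $g(z)\le-\frac s2\mathbf 1$. By convexity, $e^{-st/2}z$ is a supersolution. So all states $0\le u\le z$ recover. Set
$$\eta=\tfrac\vartheta4\min\{s,z_1,\dots,z_n\}.$$

### Three lemmas on the test

**Lemma 4.** *For polynomial $K$ and rational $u_0\in[0,1]^n$, the function $X$ in (4) tends to $\bar x$. Piecewise polynomial approximations of $X$ and $\dot X$, with any prescribed uniform error $2^{-\mathrm{poly}}$ on $[0,\infty)$, are computable in polynomial time.*

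*Proof:* Write (1) around $\bar x$ by variation of constants, integrating along rays in the sector $|\arg t|<\pi/3$. The nonlinear remainder is quadratically small. For $|\lambda|\le2^{-\mathrm{poly}}$, estimate (19) makes this formula a contraction on a small ball of holomorphic functions, in the norm $\sup_te^{|t|/(2\Gamma)}\|x(t)-\bar x\|$. Cauchy's estimate in $\lambda$ then gives, throughout the sector,

$$\|x^{(k)}(t)\|\le2^{\mathrm{poly}}e^{-|t|/(2\Gamma)}\qquad(1\le k\le K).\tag{20}$$

Since $x^{(0)}=\bar x$, this proves the first assertion.

Comparing coefficients in (1) gives

$$\dot x^{(k)}=-\tilde Hx^{(k)}+\Pi_k(x^{(1)},\dots,x^{(k-1)}).\tag{21}$$

Here $\Pi_k$ is the coefficient of $\lambda^k$ in $-C^{-1}\operatorname{stack}\big(b_i/\sum_{j<k}\lambda^jx_i^{(j)}\big)$. It is a polynomial that can be evaluated by power series inversion, and its Lipschitz constant on the relevant bounded set is $2^{\mathrm{poly}}$. The initial values $x^{(k)}(0)$ come from the binomial series.

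Fix an integer $D$. Represent $x^{(k)}$ by its initial value on $[0,2^{-D}]$ and by zero on $[2^D,\infty)$. On each dyadic interval in between, use its Chebyshev interpolant of degree $D$.

For a function that is holomorphic and bounded by $S$ in the Bernstein ellipse of parameter 2, the interpolation error is at most $4S\,2^{-D}$. The interpolation operator has norm at most $1+\frac2\pi\ln(D+1)$ [15, Thms. 8.2 and 15.2]. These ellipses lie in the sector, so by (20) and (21) the representation error is $2^{\mathrm{poly}}2^{-D}$.

Compute the representations successively in $k$. Insert the earlier ones in (21), and evaluate the variation of constants formula at the nodes. Integration by parts reduces the integrals to powers of $\tilde H^{-1}$ and matrix exponentials, which scaling and squaring evaluates in polynomial time. Round the coefficients to a fixed polynomial number of bits. By (19), the uniform errors satisfy
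$$e_k\le2^{\mathrm{poly}}D\big(2^{-D}+\max_{j<k}e_j\big),$$
where poly is independent of $D$. Thus a polynomial $D$ suffices. Equation (21) then supplies the derivatives. ∎

**Lemma 5.** *If (5) holds, then $u_0$ recovers.*

*Proof:* The function $Z=(U+\frac\vartheta2z)/(1+\vartheta)$ is a convex combination of $U$, $z$ and $0$. Therefore $Z<\mathbf 1$, and
$$(1+\vartheta)g(Z)\le g(U)+\tfrac\vartheta2g(z)\le\dot U+\big(\eta-\tfrac{\vartheta s}4\big)\mathbf 1\le(1+\vartheta)\dot Z.$$
Also $Z(0)\ge u_0$. So the solution from $u_0$ stays between $0$ and $Z$. Since $U\to0$, it eventually lies below $z$, and hence recovers. ∎

**Lemma 6.** *There is a polynomial $K$ such that, whenever $(1+3\vartheta)u_0$ recovers, all inequalities in (5) hold with a margin $2^{-\mathrm{poly}}$.*

*Proof:* Let $u^+<\mathbf 1$ be the solution from $(1+3\vartheta)u_0$, and put $q=(1+2\vartheta)/(1+3\vartheta)$. By convexity, $qu^+$ is a supersolution.

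For complex $|\lambda|\le1+2\vartheta$, inequality (18) makes $\operatorname{Re}u(t,\lambda)$ a subsolution, and it starts below $qu^+$. Hence
$$\operatorname{Re}u(t,\lambda)\le q\mathbf 1\le(1-\vartheta/4)\mathbf 1,\qquad|x_i(t,\lambda)|\ge\vartheta\bar x_i/4.$$
The terms $b_i/x_i$ are thus bounded inputs to the stable linear system $C\dot x=-Ax$. It follows that $x(t,\lambda)$ exists for all $t\ge0$ and is holomorphic in $\lambda$. Both $x$ and $\dot x$ are bounded by $2^{\mathrm{poly}}$, uniformly in $t$.

By Cauchy's estimate, $X$ and $\dot X$ differ from $x(t,1+\vartheta)$ and $\dot x(t,1+\vartheta)$ by at most $2^{\mathrm{poly}}e^{-K\vartheta/3}$, where poly is independent of $K$. This exact solution lies in $[\vartheta\bar x/4,\bar x]$ and has zero residuals in (5). ∎

### The algorithm

After multiplication by $X_i$, the conditions (5) are polynomial inequalities in $X$ and $\dot X$. Check them for the approximations of Lemma 4 by Sturm sequences, demanding half the margin of Lemma 6. This polynomial-time test accepts only recovering states, and it accepts $u_0$ whenever $(1+3\vartheta)u_0$ recovers.

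Put $h=\varepsilon/2$, $\vartheta=h^2/12$ and $u_i[\sigma]=1-(1-\sigma d_i)^p$. If $(1+h)\sigma\le1$, then
$$u[(1+h)\sigma]\ge(1+3\vartheta)u[\sigma].$$
This is clear for $p=1$. For $p=2$ and $a=\sigma d_i$, the increment is $ha(2-2a-ha)\ge h^2a/2$, while $u_i[\sigma]\le2a$.

Test $u[\sigma]$ for $\sigma=(1+h)^{-j}$, $j=1,2,\dots$, and return the first accepted value. By F1 and the last inequality, every $\sigma$ with $(1+h)\sigma<\sigma^*$ is accepted. So the output satisfies
$$\sigma^*\ge\sigma\ge\sigma^*/(1+h)^2\ge(1-\varepsilon)\sigma^*.$$
Since $\sigma^*\ge\frac12\min_iz_i\ge2^{-\mathrm{poly}}$, only polynomially many tests are needed. ∎

## Appendix E. Proof of Proposition 3

For hardness, take $x_0=\bar x/2$ in Proposition 1. The sub- and supersolutions of Appendix C have slack $2^{-\mathrm{poly}}$, so they remain valid when $w$ changes by $\pm\eta\mathbf 1$ with $\eta$ small.

For membership, F2 bounds both perturbed solutions above by $2^{\mathrm{poly}}$. Let $W=2^{\mathrm{poly}}$ bound $|w_i\pm\eta-(Ax)_i|$ in that range. A coordinate below $|b_i|/(2W)$ increases if $b_i<0$. If $b_i>0$, it satisfies $c_i\dot x_i\le-b_i/(2x_i)$, which forces collapse. So there is a computable box $Q=[2^{-\mathrm{poly}},2^{\mathrm{poly}}]^n$ that contains each of the two solutions, provided that solution is forward complete.

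Run Euler's method for (1), rounding to a grid. Choose the step and the mesh of size $2^{-\mathrm{poly}}$, so that the resulting polygon satisfies $\|C\dot x-f(x)\|\le\eta$ on every step that starts in $Q$. By F1, the polygon lies between the two perturbed solutions.

In the first case of the proposition, the polygon never leaves $Q$. In the second case it must leave. Being a deterministic iteration on $2^{\mathrm{poly}}$ grid points, it then leaves within $2^{\mathrm{poly}}$ steps. Storing the current point and a counter takes polynomial space. ∎
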